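\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Pl}{P^{\textup{lift}}}
\newcommand{\Kl}{\mathcal{K}^{\textup{lift}}}
\newcommand{\Ks}{\mathcal{K}^{*}}
\newcommand{\tl}{\tau^{\textup{lift}}}
\newcommand{\ts}{\tau^{*}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{The Cost of Limited Memory in Stochastic Patrolling via Markov Chain Lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study how many virtual states a lifted Markov Chain (MC) needs in order to patrol nearly as well as the best lifting of any size. We assume unit travel times and consider two metrics: the lifted Kemeny constant, and the shortest attack duration for which the lifted Stackelberg capture probability is at least one half. For reversible MCs on $n$ nodes, with $M$ copies of each node and $M$ above a fixed power of $\log n$, we prove that the worst-case loss factor in the second metric is $\Theta(1+\log n/\log M)$. For the lifted Kemeny constant the loss lies between this order and its square, and it has this order when the pairwise minimum cuts are within a factor $M$ of each other. For either metric, $n^{1+\Omega(1)}$ virtual states are necessary and sufficient for constant-factor optimality on all reversible MCs. The upper bounds give every node the same number of copies, while the lower bound holds for every assignment. For arbitrary irreducible MCs we show that $O(k^2)$ copies of each node lose a factor of at most $O(k^3n^{2/k}\log n)$.
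\end{abstract}

\section{Introduction}
In this paper we ask how much memory a stochastic patroller needs. A Markov Chain (MC) on the graph of the environment is a standard model of a randomized patrol~\cite{DB21}, in part because the agent has to remember nothing but its location. John, D\'iaz-Garc\'ia, Marden, and Bullo~\cite{JDMB26} showed that the patrol can be improved greatly by \emph{lifting} the MC. Each node is replaced by several virtual copies, and the frequency with which each edge is traversed stays the same. On a corridor, two copies of each node reduce the mean capture time from quadratic to linear in the number of nodes.

A lifting with $M$ copies of each node gives the patroller $\log_2M$ bits of memory. The designer must choose the total number of virtual states and distribute them among the nodes. The bounds of~\cite{JDMB26} do not depend on these choices. That paper compares five assignment rules numerically, observes diminishing returns from larger budgets, and leaves the optimal assignment open. Its results make it plausible that a few well-placed copies per node always come within a constant factor of unlimited memory. We show that this is false, and we quantify the loss as a function of the budget. The following example is the obstruction.

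\subsection{Running Example: Nested Environment}\label{sec:example}
Consider a site with $d$ buildings, each with $d$ floors, each with $d$ rooms, and so on for $k$ levels. The $n=d^k$ nodes are the words in $\{1,\dots,d\}^k$. A \emph{$j$-block} is a set of $d^j$ words that agree in their first $k-j$ letters. A step has \emph{level} $j$ if the smallest block containing both of its ends is a $j$-block. Lexicographic order gives a Hamiltonian cycle that finishes each block before leaving it, and reordering the sub-blocks of every block gives many such cycles. Let $P_{d,k}$ be the average of their transition matrices. Under $P_{d,k}$ a step has level greater than $j$ with probability $d^{-j}$, for $0\le j<k$, and its destination is uniform given its level. This MC is symmetric, so it is reversible with uniform stationary distribution.

With unlimited memory the patroller can follow one of the cycles for a long time before drawing another. It then finds a random target in about $n/2$ steps. With little memory it cannot keep track of which sub-blocks it has visited, so at every level it repeats some and misses others. We will prove that these errors accumulate over the $k$ levels however the memory is used. Table~\ref{tab:example} summarizes the results.

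\begin{table}[ht]
\centering
\caption{Results for the Nested Environment}
\label{tab:example}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|}
\hline
Copies per node & Best lifted Kemeny constant\\
\hline
$M\le(d/k^8)^{1/3}$ on average & at least $kn/50$\\
\hline
$M=d^s\ge(2\log n)^{C}$ & $O(n(1+k/s))$\\
\hline
unlimited & $(n+1)/2$ (infimum)\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}
The Kemeny constant was proposed as a patrol metric in~\cite{PAB15}, and the Stackelberg game capture probability was studied in~\cite{DPB21}. Patrolling games on enlarged state spaces are treated in~\cite{NWR24}. The closest work is~\cite{JDMB26}, whose lifted metrics we adopt. It proves that, for every assignment of copies, the best lifted Kemeny constant lies between $1/(2\Phi)$, where $\Phi$ is the conductance, and the Kemeny constant of the original MC. Kemeny constants of particular chains on paths are computed in~\cite{RMK26} as part of a study of lifting.

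Lifting was first used to reduce mixing times~\cite{DHN00,CLP99,AST21}. In~\cite{CLP99} the best mixing time of a lifting is characterized by multicommodity flows, with no restriction on size. The size question is raised in~\cite{JSS10}, where nearly optimal mixing is obtained with about $|\mathcal E|/\Phi$ transitions on a graph with edge set $\mathcal E$. We are not aware of earlier matching bounds on the size needed for hitting-time metrics.

Our construction borrows several ideas. We use splitting off~\cite{Lov76} and the arborescence packing theorem of~\cite{BFJ95}, which was applied to latency problems in~\cite{PS15}. We also use thin trees~\cite{AGM17}, cut counting~\cite{KS96}, and the multicommodity flow--cut gap~\cite{LLR95}. One step adapts the effective resistance clustering of~\cite{AALO18}, and another adapts the counting rule of~\cite{MG82}. The distinction between large and small subtrees follows~\cite{ST83}, and the passage from costs to convex combinations follows~\cite{CV02}. Routing through a root node resembles the construction in~\cite{JSS10}. The nested environment is a hierarchical lattice of the kind introduced in~\cite{Dys69}.

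\subsection{Contributions}
We measure the loss of a budget as the ratio between the best value that it permits and the best value over all liftings. For reversible MCs and $M\ge(2\log n)^C$ copies per node, we prove that the worst-case loss in the \emph{defense time}, the shortest attack duration that is caught with probability one half, is $\Theta(1+\log n/\log M)$. The same law holds for the lifted Kemeny constant when the pairwise minimum cuts are within a factor $M$ of each other. Without this condition our upper bound on the Kemeny loss is the square of our lower bound, and we do not close that gap. The bounds still determine, for both metrics, which budgets give a bounded loss on all reversible MCs: exactly those with $M=n^{\Omega(1)}$. A linear budget, such as the $3n$ states used in~\cite{JDMB26}, can lose a factor $\Omega(\log n/\log\log n)$ under every assignment rule. Finally, we give a weaker upper bound that covers non-reversible MCs and constant $M$. All results assume unit travel times. We have not optimized the constants or analyzed the running time of the constructions.

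\section{Lifted Markov Chains}
Let $P$ be an irreducible MC on $n\ge2$ nodes with stationary distribution $\pi$ and ergodic flow matrix $Q=\textup{diag}(\pi)P$. It is reversible if $Q$ is symmetric. A \emph{lifting} of $P$~\cite{CLP99} is an irreducible MC $\Pl$ on a finite set of virtual states, partitioned into sets $S_1,\dots,S_n$, whose ergodic flow from $S_u$ to $S_v$ is $q_{uv}$ for all $u,v$. The states in $S_v$ are the \emph{copies} of node $v$. A copy can be duplicated without changing the law of the patroller's route, so having at most $M$ copies is equivalent to having exactly $M$.

Logarithms are in base two and $L=\lceil\log n\rceil$. The letter $C$ denotes positive absolute constants, whose values may differ between occurrences. Matrix inequalities are entrywise.

\subsection{Metrics for Lifted Patrol Strategies}
Start $\Pl$ from its stationary distribution, and let $T_v$ be the first time $t\ge1$ at which it is in $S_v$. The lifted Kemeny constant and the lifted Stackelberg game capture probability for a common attack duration $\tau$ are~\cite{JDMB26}
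\begin{align*}
\Kl(\Pl)&=\sum_v\pi_v\,\E[T_v],\\
\mathcal J^{\textup{lift}}_\tau(\Pl)&=\min_{u,v}\Pr[T_v\le\tau\mid\text{the initial state is in }S_u].
\end{align*}
The \emph{defense time} $\tl(\Pl)$ is the least integer $\tau$ with $\mathcal J^{\textup{lift}}_\tau\ge1/2$. We write $\Ks(P)$ and $\ts(P)$ for the infima of $\Kl$ and $\tl$ over all liftings of $P$.

\subsection{Minimum Cuts}
A \emph{circulation} is a nonnegative $n\times n$ matrix $X$ in which each row sum equals the corresponding column sum. For a set of nodes $A$, let $X(A,A^c)=\sum_{u\in A,v\notin A}X_{uv}$. This equals $X(A^c,A)$. Let $\lambda_X(u,v)$ be its minimum over the sets that separate $u$ from $v$. A set of nodes is \emph{$\theta$-connected} in $X$ if $\lambda_X\ge\theta$ on all of its pairs.

Let $\lmin$ be the smallest value of $\lambda_Q(u,v)$ over $u\ne v$, and let $\Delta$ be the ratio of the largest value to the smallest. Define
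\[
\Lambda=\min_r\Bigl(1+\sum_{v\ne r}\frac{\pi_v}{\lambda_Q(r,v)}\Bigr).
\]
Since $\lmin\le\lambda_Q(u,v)\le\pi_v$, we have $n\le\Lambda\le1/\lmin$. The next lemma uses the bottleneck estimate behind~\cite[Lem.~4]{JDMB26}.

\begin{lemma}\label{lem:cut}
Every irreducible MC satisfies $\Ks(P)\ge\Lambda/9$ and $\ts(P)\ge1/(4\lmin)$.
\end{lemma}
\begin{proof}
Fix a lifting. Let $v\in A$, $\pi(A^c)\ge1/2$, and $q=Q(A,A^c)$. The probability of starting outside $A$ and having $T_v\le t$ is at most $tq$. Thus $\mathcal J^{\textup{lift}}_\tau\le2\tau q$, which gives the second bound. Also $\E[T_v]\ge\sum_{t\ge0}(1/2-tq)_+\ge1/(8q)$. Hence $\max\{\E[T_r],\E[T_v]\}\ge1/(8\lambda_Q(r,v))$ for all $r\ne v$. Choosing $r$ to minimize $\E[T_r]$ yields $\Lambda\le1+8\Kl\le9\Kl$.
\end{proof}

From now on $r$ is a node attaining the minimum in $\Lambda$, and $y_v=\lambda_Q(r,v)$ for $v\ne r$.

\section{Networks of Virtual States}
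In this section we reduce the design of a lifting to the design of an object that need not use all of the flow $Q$.

\begin{defn}[Network]
A \emph{network} is a finite strongly connected directed multigraph with positive arc weights. Each of its states lies \emph{over} a node, and the weights entering and leaving a state have the same sum, its \emph{mass}. Each arc is either a \emph{move} or \emph{silent}, and silent arcs join states over the same node. The \emph{load} is the circulation whose $(u,v)$ entry is the total weight of the moves from states over $u$ to states over $v$. The \emph{width} is the largest number of states over one node.
\end{defn}

A network defines an MC that leaves each state along an arc chosen in proportion to weight. We normalize long-run rates so that each arc is traversed at a rate equal to its weight. A \emph{rooted} network has a distinguished state $o$ over $r$, and may consist of $o$ alone. Its \emph{service rate} $a(v)$ is the rate of the excursions from $o$ that visit a state over $v$. We set $a(r)=\infty$.

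An acyclic flow on the nodes can be installed in a network as a \emph{layer}. A layer has one new state over each node that the flow meets, and moves weighted by the flow. Its supplies and demands are attached by silent arcs unless we say otherwise. The MC leaves a layer in fewer than $n$ moves. Any flow can be made acyclic by canceling cycles. We will use three elementary facts.

\emph{(N1)} Scaling the weights scales the load and the service rates. If rooted networks are glued by identifying their roots, then their loads and service rates add, and the width is at most the sum of their widths.

\emph{(N2)} Let $\capa(x,x')$ be the rate of the excursions from $x$ that visit $x'$. Fix a set of states containing $x$ and $x'$, and let $G$ be the matrix of transition rates of the MC observed only on this set. If $\phi$ is the probability of reaching $x$ before $x'$, then
\[
\capa(x,x')=\mathcal E(\phi):=\tfrac12\sum_{z,z'}G(z,z')(\phi_z-\phi_{z'})^2 .
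\]
Indeed, $G$ has equal row and column sums, so $\mathcal E(\phi)=\sum_z\phi_z\sum_{z'}G(z,z')(\phi_z-\phi_{z'})$, and only $z=x$ contributes. See also~\cite{DS11}.

\emph{(N3)} Break the trajectory into pieces at each visit to $o$ and each passage through a given set of arcs. The pieces that visit $v$ occur at rate at least $a(v)$. So $v$ has service rate at least $a(v)$ in any rooted network in which these pieces occur at the same rates, with at most one in each excursion.

The following two lemmas are proved in Appendices~\ref{app:complete} and~\ref{app:bands}. The first converts a network into a lifting.

\begin{lemma}\label{lem:complete}
Suppose that a rooted network has width $m$, load at most $Q$, and positive service rates $a(v)$. Then $P$ has a lifting with at most $m+3$ copies of each node in which, from every virtual state, the mean of $T_v$ is at most $6\Lambda+2/a(v)$.
\end{lemma}

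The second allows us to treat one range of connectivities at a time. For $D\ge2$, a \emph{$(D,m,\alpha)$-network} for a circulation $X$ is a rooted network with width at most $m$, load at most $X$, and
\[
a(v)\ge\frac{\min\{1,\lambda_X(r,v)\}}{\alpha}\quad\text{whenever }\lambda_X(r,v)\ge\frac1{2D}.
\]

\begin{lemma}\label{lem:bands}
Suppose that every circulation has a $(D,m,\alpha)$-network, and let $B=1+\log\min\{n,\Delta\}/\log D$. Then there is a rooted network with width at most $CBm$, load at most $Q$, and $a(v)\ge y_v/(CB\alpha)$ for all $v\ne r$. If $Q$ is symmetric, the hypothesis is needed only for symmetric circulations.
\end{lemma}

\section{Quantifying the Loss from Limited Memory}
\subsection{Main Results}
The first theorem gives a guarantee for the uniform assignment of copies.

\begin{theorem}[Upper Bound on the Loss]\label{thm:upper}
There is an absolute constant $C$ such that the following holds. Let $P$ be an irreducible reversible MC on $n\ge2$ nodes, let $M\ge(2\log n)^C$, and put
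\[
h=1+\frac{\log n}{\log M},\qquad h'=1+\frac{\log\min\{n,\Delta\}}{\log M}\le h .
\]
Then $P$ has a lifting with at most $M$ copies of each node that satisfies
\[
\tl(\Pl)\le Ch\,\ts(P),\qquad\Kl(\Pl)\le Chh'\,\Ks(P).
\]
\end{theorem}

The capture guarantee will be proved from every virtual state, so it also holds against an adversary that sees the patroller's memory. The second theorem limits what any assignment can achieve.

\begin{theorem}[Lower Bound on the Loss]\label{thm:lower}
Let $k\ge2$, $M\ge1$, and $d\ge M^3k^8$ be integers, and let $n=d^k$. The MC $P_{d,k}$ has $\Delta=1$, $\Ks=(n+1)/2$, and $\ts\le n$. Every lifting of $P_{d,k}$ with at most $Mn$ virtual states in total satisfies
\[
\Kl(\Pl)\ge kn/50,\qquad\tl(\Pl)\ge kn/50 .
\]
\end{theorem}

The proofs are given in Sections~\ref{sec:upper} and~\ref{sec:lower}. To combine the theorems, divide the infimum of $\tl$ over liftings with at most $M$ copies of each node by $\ts(P)$. Let $R_\tau(n,M)$ be the supremum of this ratio over irreducible reversible MCs with at most $n$ nodes. Define $R_{\mathcal K}(n,M)$ in the same way.

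\begin{corollary}[Memory--Performance Trade-off]\label{cor:main}
Let $h=1+\log n/\log M$. For integers $M\ge(2\log n)^C$,
\[
R_\tau(n,M)=\Theta(h),\qquad h/C\le R_{\mathcal K}(n,M)\le Ch^2,
\]
and the second loss is $\Theta(h)$ if the supremum is restricted to MCs with $\Delta\le M$. For an arbitrary integer budget $M(n)\ge1$, each of $R_\tau$ and $R_{\mathcal K}$ stays bounded as $n\to\infty$ if and only if $M(n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$. These statements also hold if $M$ bounds only the average number of copies per node.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For $n\ge3$ take $d=M^3L^8$ and $k=\lfloor\log n/\log d\rfloor\le L$. Both losses are at least one, and by Theorem~\ref{thm:lower} they are at least $k/50$ when $k\ge2$. They are therefore $\Omega(1+\log n/\log(ML))$ for every $M\ge1$. The remaining claims follow.
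\end{proof}

\subsection{Upper Bound in Theorem~\ref{thm:upper}}\label{sec:upper}
With unlimited memory the patroller could draw a tree and walk around it. This may take many different trees, because their average must respect the flow on every edge. We replace trees by structures that are random internally, so that a few of them suffice. Fix $\gamma=4480^{-2}$.

\begin{defn}[Gadget and Hypertree]
A \emph{gadget} on a set of at least two nodes is a network with symmetric load that has a distinguished state of mass one, called a \emph{port}, over each of these nodes, and $\capa\ge\gamma$ between any two ports. A \emph{hypertree} on a set of nodes $U$ is a sequence of gadgets on subsets of $U$ with the following property. Starting from singleton clusters, each gadget has its ports in distinct clusters and merges them, and a single cluster remains at the end. The load and width of a hypertree are those of the disjoint union of its gadgets.
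\end{defn}

A gadget may also have states over nodes that carry none of its ports. Given nonnegative costs $c_{uv}$, the \emph{cost} of a symmetric matrix $Y$ is $c(Y)=\sum_{u<v}c_{uv}Y_{uv}$. The cost of a network or hypertree is that of its load. We need three lemmas, which are proved in Appendices~\ref{app:sample}--\ref{app:traverse}. The first selects the nodes to be served.

\begin{lemma}\label{lem:sample}
Let $X$ be a symmetric circulation and $2\le D\le n$. There is a random pair $(U,Y)$, where $Y$ is a symmetric circulation with zero diagonal and $U\ni r$ is $1$-connected in $Y$, such that $Y\le(DL)^CX$, $\E[Y]\le CX$, and
\[
\Pr[v\in U]\ge\min\{1,\lambda_X(r,v)\}\quad\text{if }\lambda_X(r,v)\ge1/(2D).
\]
\end{lemma}

The second is the main step. It may exceed the flow on an edge by a polylogarithmic factor, but it loses only a constant in cost.

\begin{lemma}\label{lem:hypertree}
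Let $U$ be $1$-connected in a symmetric circulation $Y$. For all nonnegative costs there is a hypertree on $U$ with width at most $CL$, load at most $CL^7Y$, and cost at most $Cc(Y)$.
\end{lemma}

The third describes how to patrol a hypertree.

\begin{lemma}\label{lem:traverse}
Let a hypertree on $U\ni r$ have width $m\ge1$ and load $Y'$, and let $D\ge2$ be an integer. For all nonnegative costs there is a rooted network with width at most $CDm$, symmetric load at most $CD^2Y'$, cost at most $Cc(Y')$, and
\[
a(v)\ge\Bigl(1+\frac{2\log n}{\gamma\log D}\Bigr)^{-1}\quad\text{for all }v\in U.
\]
\end{lemma}

Averaging now removes the excess on individual edges.

\begin{prop}\label{prop:band}
For each integer $2\le D\le n$, every symmetric circulation $X$ has a $(D,m,\alpha)$-network with $m=(DL)^C$ and $\alpha=C(1+\log n/\log D)$.
\end{prop}
\begin{proof}
Fix an outcome $(U,Y)$ of Lemma~\ref{lem:sample}. For every choice of costs, Lemmas~\ref{lem:hypertree} and~\ref{lem:traverse} give a rooted network of cost at most $C_0c(Y)$, where $C_0$ is an absolute constant. All these networks have width at most $CDL$, load at most $CD^2L^7Y$, and service rates at least $1/\alpha_0$ on $U$, where $\alpha_0=1+2\log n/(\gamma\log D)$. If $U=\{r\}$ we use the root alone.

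Some convex combination of their loads is at most $2C_0Y$. Otherwise, working on the support of $Y$, we could separate their convex hull from the set of symmetric matrices that are strictly below $2C_0Y$. This would give nonnegative costs with $c(Y)>0$ for which every one of the networks costs at least $2C_0c(Y)$, a contradiction.

Draw $(U,Y)$, and then draw a network from this convex combination. Its load has mean at most $CX$ and never exceeds $KX$, where $K=(DL)^C$. Take $s=\lceil CKDL\rceil$ independent draws. By Chernoff's bound and a union bound over edges and nodes, with positive probability the loads sum to at most $CsX$, and each $v$ with $\lambda_X(r,v)\ge1/(2D)$ lies in at least $(s/2)\min\{1,\lambda_X(r,v)\}$ of the sets $U$. Glue these networks and divide the weights by $Cs$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $D$ and $\alpha$ be as in Proposition~\ref{prop:band}. Apply the proposition to $X=Q/\lmin$ and rescale. This gives a network with load at most $Q$ and $a(v)\ge\lmin/\alpha$ for all $v$. Lemma~\ref{lem:bands} gives another with $a(v)\ge y_v/(CB\alpha)$. Glue the two, halve the weights, and apply Lemma~\ref{lem:complete}. The resulting lifting has at most $(DL)^{C_1}$ copies of each node, for an absolute constant $C_1$. From every virtual state the mean of $T_v$ is at most $C\alpha/\lmin$, so Markov's inequality gives $\tl\le C\alpha/\lmin$. Moreover,
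\[
\Kl\le6\Lambda+CB\alpha\sum_{v\ne r}\frac{\pi_v}{y_v}\le CB\alpha\Lambda .
\]
For $M\ge(2\log n)^{2C_1}$ choose $D=\min\{n,\lfloor M^{1/(2C_1)}\rfloor\}$. Then $D\ge2$, $(DL)^{C_1}\le M$, $\alpha\le Ch$, and $B\le Ch'$. Lemma~\ref{lem:cut} completes the proof.
\end{proof}

\subsection{Lower Bound in Theorem~\ref{thm:lower}}\label{sec:lower}
We return to the nested environment. Fix a lifting of $P_{d,k}$ with at most $Mn$ virtual states. For $0\le j<k$, a \emph{$j$-sojourn} is a maximal interval of time spent in one $j$-block. These intervals begin at rate $d^{-j}$. Let $f_j$ be the long-run average, over $j$-sojourns, of the fraction of the block that is visited. Equivalently, $f_j$ is the rate at which the patroller reaches a node for the first time in the current $j$-sojourn. Clearly $1=f_0\ge f_1\ge\dots\ge f_{k-1}$. The following lemma is proved in Appendix~\ref{app:coverage}.

\begin{lemma}\label{lem:coverage}
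If $d\ge M^3k^8$, then $f_j\le f_{j-1}-f_{j-1}^2/12+5/k^2$ for $1\le j<k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each Hamiltonian cycle crosses every cut, so $\lambda_Q(u,v)=1/n$ for all pairs and $\Delta=1$. Consider the lifting whose state is a node together with one of the cycles of Section~\ref{sec:example}, and which redraws the cycle with probability $\zeta$ at each step. Letting $\zeta\to0$ gives $\ts\le n$ and $\Ks\le(n+1)/2$. Equality holds in the latter because the times $T_v$ are distinct positive integers.

Now take a lifting with at most $Mn$ states. We claim that $f_{k-1}\le24/k$. Otherwise every $f_j$ exceeds $24/k$, and Lemma~\ref{lem:coverage} gives $f_j\le f_{j-1}-f_{j-1}^2/24$. Then $1/f_j\ge1/f_{j-1}+1/24$, so $1/f_{k-1}\ge k/24$, a contradiction.

A node visited at one of the times $1,\dots,t$ either lies in the initial $(k-1)$-block, or is reached for the first time in some $(k-1)$-sojourn at one of these times. Hence
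\begin{equation}\label{eq:range}
\frac1n\sum_v\Pr[T_v\le t]\le\frac1d+\frac{24t}{kn}.
\end{equation}
The left side is at least $\mathcal J^{\textup{lift}}_t$. Since $d\ge256$, we obtain $\tl\ge(1/2-1/d)kn/24\ge kn/50$. Eq.~\eqref{eq:range} also gives
\[
\Kl\ge\sum_{t\ge0}\Bigl(1-\frac1d-\frac{24t}{kn}\Bigr)_+\ge\Bigl(1-\frac1d\Bigr)^2\frac{kn}{48}\ge\frac{kn}{50}.\qedhere
\]
\end{proof}

\section{General Markov Chains and Small Budgets}
In this section we drop reversibility. Replacing $Q$ by $(Q+Q^\top)/2$ changes neither $\pi$ nor any cut. The proof of Theorem~\ref{thm:upper} therefore gives a lifting of the symmetrized MC that meets the stated bounds relative to $\ts(P)$ and $\Ks(P)$. This suffices when the environment is undirected and only $\pi$ is prescribed. If the directed flows must be preserved, or the budget is constant, then we have the following weaker bound.

\begin{theorem}[Loss for General MCs]\label{thm:general}
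Let $P$ be any irreducible MC on $n\ge2$ nodes and let $k\ge1$ be an integer. Then $P$ has a lifting with at most $Ck^2$ copies of each node for which $\Kl/\Ks$ and $\tl/\ts$ are both at most $Ck^3n^{2/k}\log n$. In particular, $O(\log^2n)$ copies lose a factor $O(\log^4n)$.
\end{theorem}
\begin{proof}
Put $D=\lceil n^{1/k}\rceil$ and let $X$ be a circulation. The node $r$ and the nodes with $\lambda_X(r,v)\ge1/(2D)$ form a $1$-connected set in $D(X+X^\top)$. By Lemma~\ref{lem:order} in Appendix~\ref{app:tools}, they have an order $v_0=r,v_1,\dots$ in which each set $A$ separates at most $CDL\,X(A,A^c)$ consecutive pairs. The \emph{rank} of $v_i$ is the largest $j\le k$ such that $D^j$ divides $i$. Only $r$ has rank $k$.

For each $j<k$, pair every node of rank $j$ with the last earlier node of higher rank. Put a supply $\sigma$ at the former and a demand $\sigma$ at the latter. Fewer than $D$ of these pairs straddle any consecutive pair, so the net supply of a set $A$ is at most $C\sigma D^2L\,X(A,A^c)$ in absolute value. Take $\sigma=1/(2CkD^2L)$. By the max-flow min-cut theorem, a flow bounded by $X/(2k)$ meets these supplies and demands, and another meets the opposite ones.

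Create a base state over each $v_i$, with $o$ over $r$, and attach the $2k$ flows to the base states as layers. We apply (N2) to the base states. A base state $z$ of rank $j<k$ passes to base states of higher rank at rate at least $\sigma$. Its terms in $\mathcal E(\phi)$ thus sum to at least $\sigma(\phi_z-\phi_{z'})^2/2$ for some $z'$ of higher rank. Following these choices from $v_i$ leads to $o$ in at most $k$ steps, and the Cauchy--Schwarz inequality gives $a(v_i)\ge\sigma/(2k)$.

We have found a $(D,2k+1,Ck^2D^2L)$-network for every circulation. Apply Lemma~\ref{lem:bands} with $B\le k+1$, and then Lemmas~\ref{lem:complete} and~\ref{lem:cut} as in the proof of Theorem~\ref{thm:upper}, using $y_v\ge\lmin$ for the defense time.
\end{proof}

\section{Conclusion}
In this paper we bound the loss caused by a limited number of virtual states. For reversible MCs, a patroller with $b\ge C\log(2\log n)$ bits of memory loses a factor $\Theta(1+(\log n)/b)$ in defense time in the worst case. A bounded loss in either metric takes $\Theta(\log n)$ bits. No assignment rule improves on the uniform one in these worst-case orders, although it may do so on a particular MC. We leave open the exact order of the Kemeny loss when the minimum cuts vary widely, the sharp loss for constant budgets and for non-reversible MCs, and the extension to travel times.

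\appendix

\subsection{Graph-Theoretic Tools}\label{app:tools}
We view a symmetric circulation $X$ as an undirected weighted graph. The \emph{undirected load} of a flow $f$ is $f+f^\top$, and the cost of $f$ is the cost of this matrix. A path is a unit flow. A weighted edge or path may be divided into parallel parts at any time.

\emph{(G1) Splitting off.} For each set of nodes $U$ there is a finite family of weighted paths between distinct nodes of $U$, with total undirected load at most $X$, such that the multigraph $H$ on $U$ with one edge per path has $\lambda_H(u,v)=\lambda_X(u,v)$ for $u,v\in U$. This is the weighted form of the theorem that, in an Eulerian graph, the edges at a node can be split off in pairs without changing the edge connectivity between any two other nodes~\cite{Lov76}.

\emph{(G2) Tree packing.} A weighted multigraph $H$ with a node $p$ has a random subtree that contains $p$, contains each $v\ne p$ with probability at least $\min\{1,\lambda_H(p,v)\}$, and contains each edge $e$ with probability at most $2H_e$. To obtain this, direct each edge both ways and use the following theorem~\cite{BFJ95}. For every $s$, an Eulerian digraph has $s$ arc-disjoint arborescences rooted at $p$ such that each $v$ lies in at least $\min\{s,\lambda(p,v)\}$ of them.

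Both facts pass from integer to real weights by scaling and taking limits, since there are finitely many simple paths and trees.

\begin{lemma}\label{lem:order}
Let $U$ be $1$-connected in a symmetric circulation $X$. Then $U$ can be ordered, beginning at any prescribed node, so that each set $A$ separates at most $CL\,X(A,A^c)$ consecutive pairs. Moreover, there are unit flows $g_i$ between consecutive nodes whose total undirected load is at most $CL^2X$.
\end{lemma}
\begin{proof}
Take $H$ from (G1) and keep each edge $e$ independently with probability $\min\{1,CLH_e\}$. Except with probability $2e^{-CLw/3}$, a cut of weight $w$ keeps at least one edge and at most $2CLw$ edges. Since all cuts have weight at least one, $O(n^{2w})$ of them have weight at most $w$~\cite{KS96}. For large $C$ some outcome is therefore good for all cuts. List the nodes in depth-first order along a spanning tree of that outcome. A cut separates at most twice as many consecutive pairs as tree edges, which proves the first claim. The second follows because demands that satisfy the cut condition can be routed simultaneously with congestion $O(\log n)$~\cite{LLR95}.
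\end{proof}

Suppose that finitely many weighted items are located at the nodes of an ordered set. We form \emph{groups of weight $\delta$} by listing the items in order and cutting the list into consecutive parts of weight $\delta$, dividing items where necessary. The last group may be lighter. The \emph{span} of a group is the set of consecutive pairs between its first and last node. Different groups have disjoint spans.

\subsection{Proof of Lemma~\ref{lem:complete}}\label{app:complete}
\begin{proof}
Put $\kappa=1/(4\Lambda)$. For each $v\ne r$, take a flow of value $y_v$ from $r$ to $v$ bounded by $Q$, and scale it by $\kappa\pi_v/y_v$. The sum is at most $Q/4$. After canceling cycles it gives an \emph{outbound} layer that receives $\kappa$ from $o$ and delivers $\kappa\pi_v$ at every node $v$. In the same way we get an \emph{inbound} layer that collects $\kappa\pi_v$ at every node and delivers $\kappa$ to $o$. Halve the weights of the given network. The part of $Q$ not used by it or by the two layers is a circulation, and we install it on at most one further state per node. Call these states and those of the given network \emph{ordinary}.

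For each move $x\to x'$ between ordinary states, where $x'$ lies over $v$, redirect a fraction $\kappa$ of its weight to the inbound state over $v$. Add a silent arc of the same weight from the outbound state over $v$ to $x'$. This uses at most $\kappa\pi_v$ of the supply and demand at $v$. Send the remainder by a silent arc from the outbound to the inbound state. The weights are balanced and the load is exactly $Q$. From any state, $o$ is reached after at most $2(n-1)+1/\kappa\le6\Lambda-2$ moves in expectation. In particular, the result is strongly connected. By (N3), its service rates are at least $a(v)/2$.

Observe this MC just after each move. We obtain an irreducible MC that passes from node $u$ to node $v$ with long-run frequency $q_{uv}$, which is a lifting of $P$. If $o$ has mass $\mu$, then an excursion contains $1/\mu$ moves on average and visits $v\ne r$ with probability at least $a(v)/(2\mu)$. By Wald's identity, $v$ is reached from $o$ in at most $2/a(v)$ moves on average. Allowing one initial move, since $T_v\ge1$, gives the bound.
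\end{proof}

\subsection{Proof of Lemma~\ref{lem:bands}}\label{app:bands}
\begin{proof}
Write $Q$ as a weighted sum of at most $n^2$ simple directed cycles. If $Q$ is symmetric, use cycles of length at most two. Let $\theta$ range over the integer powers of $D$ for which the band $(\theta/D,\theta]$ contains some $y_v$. There are at most $2+\log\Delta/\log D$ of them. Form $Q_\theta$ by deleting the cycles of weight less than $\theta/(2Dn^3)$ and lowering all weights above $\theta$ to $\theta$.

A cut crossed by a lowered cycle retains weight at least $\theta$. Any other cut loses at most $\theta/(2D)$. So $\lambda_{Q_\theta}(r,v)\ge y_v/2$ when $y_v$ is in the band. Applying the hypothesis to $Q_\theta/\theta$ and rescaling gives a network $\mathcal N_\theta$ with load at most $Q_\theta$ and $a(v)\ge y_v/(2\alpha)$ for these nodes. A cycle of weight $w$ receives total weight at most $2w$ from the values $\theta\le w$, and it survives for $O(B)$ larger values. Hence $\sum_\theta Q_\theta\le CBQ$.

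It remains to control the width. Let $Z_\theta$ consist of $r$ and the nodes with $y_v\ge n^3\theta$. Delete the states of $\mathcal N_\theta$ over $Z_\theta$. Moves from the remaining states into deleted ones now end at the same node in a common inbound layer that leads to a new root $o$. Moves in the other direction now start in a common outbound layer fed by $o$. The weight entering or leaving a node in $Q_\theta$ is at most $n^2\theta$, so the total supply or demand of either layer at $z\ne r$ is at most $2y_z/n$. By summing scaled maximum flows, each layer can be given load at most $2Q$. By (N3), the nodes in each band keep their service rates.

A node $v$ that still carries a state of $\mathcal N_\theta$ is connected to $r$ in $Q_\theta$, so $\theta/(2Dn^3)\le y_v<n^3\theta$. This holds for $O(B)$ values of $\theta$, and the width is at most $CBm$. Finally, divide all weights by $CB$.
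\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}
\begin{proof}
Let $U_0$ consist of $r$ and the nodes with $\lambda_X(r,v)\ge1/(2D)$. Take $H$ on $U_0$ from (G1), and lower the total weight of each pair to at most one. This does not change $\min\{1,\lambda_H\}$. Order $U_0$ by applying Lemma~\ref{lem:order} to $2DX$. Let $\Theta$ be a path of new edges of weight one that joins consecutive nodes.

Any weighting of the edges of $H$ and $\Theta$ yields a symmetric circulation when each edge is replaced by the undirected load of its path or of its flow $g_i$. This map is linear and does not decrease cuts. For a suitable $\eta=1/(CDL^2)\le1$ it takes $H^+=H+\eta\Theta$ to at most $2X$. We may therefore work with weightings.

We will construct a weighting $Y_e$ for each edge $e$ of $H$ such that
\begin{enumerate}
\item[(i)] $Y_e\le(DL)^CH^+$,
\item[(ii)] $\sum_eH_eY_e\le CH^+$,
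\item[(iii)] every cut separating the ends of $e$ has weight at least one in $H^++Y_e$.
\end{enumerate}
Given these, draw a tree from (G2) with $p=r$. Let $U$ be its node set, and let $Y$ be $H^+$ plus the entrywise maximum of $Y_e$ over its edges. All the claims follow.

Put $\delta=\eta/L$. We treat the edges in rounds. Suppose that the untreated edges have total weight $w$. If $w\le\delta$, set $Y_e=\Theta$ for all of them and stop. Otherwise, put their ends into at most $3w/\delta$ groups of weight $\delta$. These edges then form a weighted multigraph $\Gamma$ on the groups, with degrees at most $\delta$. Let $I_s$ be the part of $\Theta$ in the span of group $s$. For a weighting $G$ of the edges of $\Gamma$, put
\[
\widehat G=G+\sum_s\deg_G(s)I_s .
\]
Then $\widehat\Gamma\le H^+$. A cut of the nodes induces a cut of the groups, in which each group goes with its first node. The $\widehat G$-weight of the former is at least the $G$-weight of the latter. Indeed, if an edge crosses only the cut of the groups, then the span at one of its ends crosses the cut of the nodes.

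Call an edge between distinct groups \emph{heavy} if the total weight between these groups is at least $\delta^2/512$, and \emph{light} otherwise. We postpone some light edges in two steps. First, start with all groups in one part. While some part can be split into two sides that each have at least $16/\delta$ groups and are joined by $\Gamma$-weight less than one, split it. There are at most $3w/16$ splits. Postpone the light edges between parts. Second, while the remaining light edges at some group have positive weight less than $\delta/16$, postpone them. Each step postpones weight at most $3w/16$. We treat all other edges in this round. Since initially $w\le n^2$, there are $O(L)$ rounds.

Let $e$ be a treated edge with groups $s$ and $t$. If $s=t$, set $G_e=0$. If $e$ is heavy, let $G_e$ consist of the edges between $s$ and $t$, scaled to total weight one. If $e$ is light, scale the remaining light edges at $s$ to total weight two, do the same at $t$, and let $G_e$ be the sum.

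Every cut of the groups that separates $s$ from $t$ has weight at least one in $\Gamma+G_e$. This is clear if $e$ is heavy. Suppose that $e$ is light and the $G_e$-weight is less than one. Then remaining light edges of weight at least $\delta/32$ join $s$ to its own side, so that side contains at least $16/\delta$ groups from the part of $s$. The same holds for $t$, which lies in the same part. As this part cannot be split, the $\Gamma$-weight is at least one.

Set $Y_e=I_s+I_t+\widehat G_e$. A cut that separates the ends of $e$ is crossed by $I_s$ or $I_t$, or else it separates $s$ from $t$. This proves (iii). Property (i) follows from $G_e\le512\Gamma/\delta^2$. Finally, let $\Gamma'$ be the part of $\Gamma$ treated in this round. Summing over its edges gives $\sum_eH_eG_e\le4\Gamma'$, and so $\sum_eH_eY_e\le4\Gamma'+5\delta\Theta$. Summing over the $O(L)$ rounds gives (ii).
\end{proof}

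\subsection{Proof of Lemma~\ref{lem:hypertree}}\label{app:hypertree}
\begin{proof}
Take the paths $H$ from (G1) and the order and flows $g_i$ from Lemma~\ref{lem:order}, both for $U$ and $Y$. Arrange the paths along $[0,\infty)$ by nonincreasing cost, each occupying an interval whose length is its weight. Let $\ell(t)$ be the cost of the path at position $t$, or zero if there is none. Then $\ell$ is nonincreasing and $\int\ell\le c(Y)$. Put $\delta=1/(8L^3)$.

We will show that, given $N\ge2$ clusters, one round of gadgets reduces their number to some $N'\le N-N/512$, with width at most four, load at most $CL^6Y$, and cost at most
\begin{equation}\label{eq:round}
C\bigl(N\ell(N/4)+c(Y)/L\bigr).
\end{equation}
This proves the lemma, because there are $O(L)$ rounds and $N\ell(N/4)\le2048\int_{N'/4}^{N/4}\ell$.

\emph{Step 1: Links.} Each cluster selects paths of total weight one that have exactly one end in it, and directs them outward. Discard the paths in positions $[0,N/4)$. Each was selected at most twice, so selected weight at least $N/2$ remains. Declare each cluster \emph{sending} or \emph{receiving} by a fair coin. For some outcome we can keep selected paths of total weight exactly $N/8$ that lead from sending to receiving clusters. Call them \emph{links}. Each costs at most $\ell(N/4)$, their total undirected load is at most $Y$, and each cluster sends weight at most one.

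\emph{Step 2: Unit sources.} Put the tails of the links into $N/(8\delta)$ groups of weight $\delta$, and do the same for the heads. Call the first node of each head group its \emph{sink}. Activate each tail group independently with probability $\delta$. In an active group, choose a tail in proportion to weight and call its node a \emph{source}. The source sends one unit of flow, divided among the links of its group in proportion to weight. Each portion follows the flows $g_i$ or their reverses to the tail of its link, traverses the link, and continues in the same way to the sink of its head group.

The flows in the span of any group are used with weight at most one, and with expected weight at most $\delta$. So the total undirected load is at most $CL^2Y+Y/\delta\le CL^3Y$, and the expected cost is bounded by~\eqref{eq:round}. A cluster that sends link weight $w\le1$ contains a source with probability at least $1-e^{-w}\ge w/2$. The number $Z\le N$ of clusters that contain a source thus has mean at least $N/16$, and $Z\ge N/32$ with probability at least $1/32$. By Markov's inequality we can fix an outcome with $Z\ge N/32$ and cost at most $64$ times the mean. Keep one source and its unit flow in each of these $Z$ clusters. There are at most $4Z/\delta$ sinks, all in receiving clusters.

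\emph{Step 3: Separating the flows.} Add the unit flows, cancel cycles, and decompose the result into weighted paths from sources to sinks. Color each path by its source, and process the nodes in topological order. At node $x$, let $w_z$ be the weight of the paths of color $z$ that contain $x$ and have not been stopped. Let $\theta$ be the second largest of these numbers, counted with multiplicity, or zero if there is only one color. For each $z$, \emph{stop} paths of color $z$ and weight $b(z,x)=\min\{w_z,\theta\}$ at $x$. At most one color remains, and its paths either continue or \emph{arrive} at their sink $x$. If $\theta>0$ we call $x$ a \emph{junction}. At least two colors lose exactly $\theta$ there, so
\begin{equation}\label{eq:share}
\sum_xb(z,x)\le1,\qquad b(z,x)\le\sum_{z'\ne z}b(z',x).
\end{equation}

\emph{Step 4: Stopped weight less than $Z/4$.} The arriving paths of different colors are node-disjoint. Ignore the sinks at which less than $\delta/16$ arrives. This loses at most $Z/4$, so at least $Z/3$ sources each deliver at least $1/4$ to the other sinks. For each such source, choose among these sinks one whose paths have the least average cost, and scale those paths to a unit flow. The scaling factor is at most $16/\delta$, and the cost is at most four times the total cost of that color. Two ports, a layer for this flow, and a layer for its reverse form a gadget with $\capa=1$. Each of these gadgets merges a different sending cluster into a receiving cluster, and the round is complete.

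\emph{Step 5: Stopped weight at least $Z/4$.} Here we adapt the clustering argument of~\cite{AALO18}. Consider the bipartite graph of sources and junctions with weights $b$, and put $\varepsilon=1/112$. Start with one part. Split a part whenever it has two sides joined by weight less than $\varepsilon s^{3/4}$, where $s\ge1$ is the smaller of their numbers of sources. Charge $\varepsilon s^{-1/4}$ to each of those $s$ sources. The successive values of $s$ charged to a source decrease by a factor of at least two. So the total weight between the final parts is at most $7\varepsilon Z=Z/16$. By~\eqref{eq:share}, the weight inside parts with a single source is at most the weight between parts. The parts with two or more sources therefore contain weight at least $Z/8$, and hence at least $Z/8$ sources. We turn each such part into a gadget on its sources, which removes at least $Z/16$ clusters.

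Restrict $b$ to one such part. For each stopped path $z=x_0,\dots,x_t$ whose source and junction lie in the part, add the closed walk
\[
[z],\ x_0^+,\dots,x_{t-1}^+,\ x_t^*,\ x_{t-1}^-,\dots,x_0^-,\ [z]
\]
with the weight of the path. Here $[z]$ is a port, the states $x^+,x^-,x^*$ lie over $x$, and the first and last arcs are silent. Add silent loops to give the ports mass one. By Step~3 each state $x^\pm$ is used by one color only, and each $x^*$ belongs to one part. So all the gadgets together have width at most four, and their load is at most the undirected load of the flow. The transition rates between distinct ports are
\[
G(z,z')=\sum_x\frac{b(z,x)\,b(z',x)}{\sum_{z''}b(z'',x)}.
\]

Suppose that the part has $p$ sources, and let $A$ be a set of $s$ of them with $1\le s\le p/2$. Placing each junction on the side from which it receives more weight does not give an allowed split. Hence
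\[
G(A,A^c)\ge\frac12\sum_x\min\{b(A,x),b(A^c,x)\}\ge\frac\varepsilon2s^{3/4}.
\]
Given a function $\phi$ on the ports, number them so that $\phi_1\ge\dots\ge\phi_p$. Apply the last inequality to the sets $\{1,\dots,i\}$ with $s\le i<2s$ and $i\le p/2$. Summing over these $i$ gives
\begin{align*}
\frac\varepsilon2s^{3/4}\sum_i(\phi_i-\phi_{i+1})&\le\sum_{z<2s}\sum_{z'>z}G(z,z')(\phi_z-\phi_{z'})\\
&\le\sqrt{2s\,\mathcal E(\phi)},
\end{align*}
by the Cauchy--Schwarz inequality, since $G$ is symmetric with row sums at most one. Summing over $s=1,2,4,\dots$ yields $\phi_1-\phi_{\lfloor p/2\rfloor+1}\le20\sqrt{\mathcal E(\phi)}/\varepsilon$. The same argument applies to $-\phi$, so $\phi_1-\phi_p\le40\sqrt{\mathcal E(\phi)}/\varepsilon$. Thus the ports are connected, and (N2) gives $\capa\ge(\varepsilon/40)^2=\gamma$ between any two of them.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:traverse}}\label{app:traverse}
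\begin{proof}
The incidence graph of the nodes of $U$ and the gadgets is a tree. Root it at $r$, so that each gadget has one parent node and one or more child nodes. Let $n_v$ be the number of nodes in the subtree of $v$. In a gadget with parent $p$, call a child $v$ \emph{large} if $n_v\ge n_p/D$ and \emph{small} otherwise.

The parent and the large children are at most $D$ nodes. They are $\gamma$-connected in the load $F$ of the gadget, because an excursion between two ports crosses every cut that separates their nodes. Apply (G1) to them in $F$, and delete the pairs of total weight less than $\gamma/D^2$. The remaining graph is $(\gamma/2)$-connected. Scale the paths of each remaining pair to a unit flow. Applying (G2) to $2/\gamma$ times this graph shows that some spanning tree has unit flows of total cost at most $4c(F)/\gamma$. Their undirected load is at most $D^2F/\gamma$. Install each of these flows and its reverse as separate layers, chained into a walk around the tree. This takes fewer than $2D$ layers, over nodes where the gadget already has states.

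Define the procedure $\textsc{Visit}(p)$ as follows. For each gadget with parent $p$, in a fixed order:
\begin{enumerate}
\item[(a)] walk around its tree, calling $\textsc{Visit}(v)$ at the first occurrence of each large child $v$ as a vertex of the tree;
\item[(b)] run one excursion of the gadget from the port of $p$, calling $\textsc{Visit}(v)$ at every arrival at the port of a small child $v$.
\end{enumerate}
Each procedure is called from only one state, so the state to which it returns is fixed and no stack is needed. After we split each calling state in two and add entry and exit states, repeated executions of $\textsc{Visit}(r)$ form an MC with at most $CDm$ states over each node. Let $o$ be the state between executions. Weight each arc by its expected number of traversals in one execution, so that $o$ has mass one.

Ports have mass one. An excursion in (b) therefore traverses each arc of the gadget a mean number of times equal to its weight, and it calls each small child once on average. Hence the number $N_v$ of calls to $\textsc{Visit}(v)$ in one execution has mean one. The bounds on load and cost follow.

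One call to $\textsc{Visit}(p)$ calls a large child exactly once. It calls a small child with some probability $\rho\ge\gamma$, and then a geometric number of times with mean $1/\rho$. The variance of the number of such calls is at most $2/\gamma$. These numbers are independent for different calls to $\textsc{Visit}(p)$, and independent of $N_p$. So the variances add along the path from $r$ to $v$. That path contains at most $\log n/\log D$ small children, and
\[
a(v)\ge\Pr[N_v\ge1]\ge\frac1{\E[N_v^2]}\ge\Bigl(1+\frac{2\log n}{\gamma\log D}\Bigr)^{-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:coverage}}\label{app:coverage}
\begin{proof}
Put $\varepsilon=1/k^2$ and $K=M/\varepsilon$, so that $d\ge M^3/\varepsilon^4$. Expectations refer to one $j$-sojourn, started from the long-run distribution of the initial states of $j$-sojourns. An event that occurs at rate $\rho$ per time step occurs $d^j\rho$ times per sojourn on average. The steps of level $j$ divide the sojourn into $(j-1)$-sojourns, which we call \emph{pieces}. There are $d$ pieces on average. Call a piece \emph{interior} if it is neither first nor last.

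Let $x$ be the virtual state just before an interior piece, and $y$ the virtual state just after it. Given everything outside the piece, it is a sequence $z_1,\dots,z_s$ within one sub-block other than those of $x$ and $y$, with probability proportional to
\begin{equation}\label{eq:bridge}
\Pl(x,z_1)\Pl(z_1,z_2)\cdots\Pl(z_s,y).
\end{equation}
Let $\beta(b\mid x,y)$ be the resulting probability that the piece lies in the sub-block $b$. Call the piece \emph{predictable} if its actual sub-block has $\beta>\varepsilon$.

\emph{Step 1: Few pieces are predictable.} Call a step of level $j$ from a virtual state $x$ to a node $v$ \emph{likely} if its probability exceeds $K/d^j$, given $x$ and given that the step has level $j$. Each of the at most $Mn$ virtual states has at most $d^j/K$ likely destinations. Since $j<k$, the flow between two nodes joined by a step of level $j$ is $q_{uv}=d^{1-2j}/n$. Likely steps thus occur at rate at most $Md^{1-j}/K$, which is $\varepsilon d$ per sojourn. Each borders two pieces.

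Let $w(x)$ be the rate of steps of level $j$ from $x$. Its sum over the virtual states of one $j$-block is at most $d/n$. For fixed $(x,b,y)$, the pieces that are neither entered nor left by a likely step occur at rate at most $w(x)(K/d)(K/d^j)$. There are at most $Mn$ choices of $y$, the state $x$ lies in the same $j$-block, and at most $1/\varepsilon$ sub-blocks have $\beta(b\mid x,y)>\varepsilon$. The mean number of predictable pieces of this kind is therefore at most
\[
d^j\cdot Mn\cdot\frac dn\cdot\frac1\varepsilon\cdot\frac{K^2}{d^{j+1}}=\frac{M^3}{\varepsilon^3}\le\varepsilon d .
\]
In total, at most $3\varepsilon d$ pieces are predictable on average. Writing $(x_t,b_t,y_t)$ for the data of piece $t$, we obtain
\begin{equation}\label{eq:beta}
\E\sum_{t\text{ interior}}\beta(b_t\mid x_t,y_t)\le4\varepsilon d .
\end{equation}

\emph{Step 2: Unpredictable pieces overlap.} Let $\avg_v$ denote the average over the nodes of the $j$-block, and let $N_v$ be the number of pieces that visit $v$. Then $\E\avg_vN_v=f_{j-1}$. The first and last pieces contribute at most $2/d$. So the interior pieces whose index has a suitable fixed parity contribute some $\mu\ge f_{j-1}/2-1/d$, and $\mu\le1$. Call these pieces \emph{free}.

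Condition on the number of pieces and on the virtual state sequences of all pieces that are not free. No two free pieces are adjacent, so they are conditionally independent with the laws~\eqref{eq:bridge}. Let $p_t(v)$ be the conditional probability that the free piece $t$ visits $v$. Then $\E\avg_v\sum_tp_t(v)=\mu$. Also
\[
\avg_vp_t(v)^2\le\frac1d\sum_b\beta(b\mid x_t,y_t)^2,
\]
and the last sum is the conditional mean of $\beta(b_t\mid x_t,y_t)$. By~\eqref{eq:beta}, we have $\E\avg_v\sum_tp_t(v)^2\le4\varepsilon$. The conditional probability that some free piece visits $v$ is
\[
1-\prod_t(1-p_t(v))\le1-e^{-\sum_tp_t(v)}+\sum_tp_t(v)^2 .
\]
The other pieces cover a fraction at most $f_{j-1}-\mu$ of the block on average. Jensen's inequality now gives
\[
f_j\le f_{j-1}-\mu+1-e^{-\mu}+4\varepsilon\le f_{j-1}-\mu^2/3+4\varepsilon .
\]
Since $\mu^2\ge f_{j-1}^2/4-1/d$ and $1/d\le\varepsilon$, the lemma follows.
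\end{proof}

\end{document}
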